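# Smoothed convergence of the generalized power method

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized power method maximizes a convex function over a compact set by repeatedly maximizing its linearization. In this generality it is known to reach an $\varepsilon$-stationary point in $O(1/\varepsilon)$ iterations, with no guarantee that the iterates converge. We show that one small random linear term in the objective removes both limitations, without smoothness, strong convexity or semialgebraic structure. In dimension $p$, for a term of relative size $\sigma\le1$, the expected number of iterations is of order at most $(C/\sigma)^p\log(1/\varepsilon)$, and the expected length of the path is finite. This holds even if the starting point and all subgradients are chosen after the perturbation is seen. The result extends to the difference-of-convex algorithm, for which the bound is optimal up to the constant $C$. If the argument of the convex function is also shifted at random, then almost surely every run converges linearly, and a variant with two linearizations per iteration converges linearly to a strict local maximizer.

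## 1 Introduction

*Convex maximization* underlies many methods of data analysis. Sparse principal component analysis (sparse PCA), Procrustes problems and various nonlinear eigenvector problems can all be written as
$$\max_{x\in\mathcal Q} f(x),\tag{P}$$
where $f$ is convex and $\mathcal Q\subset\mathbf R^p$ is compact. The *generalized power method* of Journée, Nesterov, Richtárik and Sepulchre (2010) linearizes $f$ at the current point and moves to a maximizer of the linearization. If a penalty $g$ is subtracted from $f$ and left unlinearized, one obtains the *difference-of-convex* (DC) algorithm (Pham Dinh and Le Thi, 1997).

The classical power method converges linearly once the two leading eigenvalues are distinct, and a small random perturbation makes them distinct. We ask whether this behavior survives for arbitrary $f$ and $\mathcal Q$.

The general theory gives much less. Journée et al. (2010) bound a first-order optimality measure by $O(1/k)$. Under strong convexity they also show that the *squared* step lengths are summable. They point out that neither convergence to a single point nor local maximality follows. For the unconstrained DC algorithm, sublinear worst-case bounds and examples attaining them are given by Abbaszadehpeivasti et al. (2023) and Gratton and Toint (2026).

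Stronger conclusions have required additional structure. Attouch et al. (2013) derive finite length of descent sequences from the Kurdyka–Łojasiewicz (KL) inequality, which holds for semialgebraic functions but can fail for smooth ones. Le Thi et al. (2018) treat the DC algorithm with subanalytic data. Aktaş and Kroer (2025) prove convergence for (P) when $f$ is smooth and strongly convex and the KL inequality holds. Saddle points are avoided for twice continuously differentiable functions with strict saddles (Lee et al., 2016), and for generic weakly convex semialgebraic functions (Davis and Drusvyatskiy, 2022, building on Drusvyatskiy et al., 2016). When $f$ is a maximum of smooth functions, modified DC algorithms have directionally stationary limit points (Pang et al., 2017; Feng and Yuan, 2026; Le Thi et al., 2026).

In this paper we replace all such structure by a random perturbation (Section 2), in the spirit of smoothed analysis (Spielman and Teng, 2004). After a random linear *tilt*, the expected iteration count of the unmodified method is logarithmic in the accuracy, and the step lengths themselves are summable (Theorem 3). The factor in front of the logarithm is exponential in $p$, and we determine it up to $C^p$ (Example 4). The same argument removes the KL assumption from the finite-length theorem of Attouch et al., for almost every tilt of every finite DC function (Proposition 5). With a random *shift* as well, we obtain linear convergence of every run (Theorem 7) and convergence of a simple variant to a strict local maximizer (Theorem 9). Section 5 specializes the bounds to sparse PCA.

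The main tool is a covering theorem (Proposition 2). It shows that the $\varepsilon$-stationary values of a randomly tilted DC function lie in intervals of length $5\varepsilon$ whose expected number is bounded independently of $\varepsilon$. Its cells are of Macbeath type, as in Ewald, Larman and Rogers (1970). Pavlica and Zajíček (2007) and Fu, Pokorný and Rataj (2017) applied that construction to bound the size of the subdifferential graph of a DC function. Generic finiteness of the critical set is essentially contained in their work. We need in addition to control objective values and step lengths at every positive accuracy. The use of volume products to count Macbeath regions is borrowed from Arya et al. (2022).

**Notation.** The norm is Euclidean and $\mathcal B_\rho$ is the closed ball of radius $\rho$ about the origin. We write $|S|$ for the volume of a set, $S^\circ$ for its polar, and $S\pm S'$ for sums and differences of sets. For a function $h$ with conjugate $h^*$, let
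$$\psi_h(x,a)=h(x)+h^*(a)-\langle a,x\rangle\ge0,\qquad \partial_\varepsilon h(x)=\{a \mid \psi_h(x,a)\le\varepsilon\}.$$
Thus $\partial_0h=\partial h$. The gap $\psi_h$ is convex in $a$, and it is convex in $x$ when $h$ is. Expanding the definition gives
$$0\le \psi_h(x,a')+\psi_h(x',a)=\psi_h(x,a)+\psi_h(x',a')+\langle a-a',x-x'\rangle.\tag{1}$$
Convexity in $a$ gives, for $a_0\in\partial h(x)$ and $t\ge1$,
$$\partial_{t\varepsilon}h(x)\subset a_0+t\,(\partial_\varepsilon h(x)-a_0).\tag{2}$$
Standard facts from convex geometry and analysis are collected in Proposition 10 (Appendix A).

## 2 A formulation of the perturbed problem

Let $f:\mathbf R^p\to\mathbf R$ be convex, let $\mathcal Q$ be nonempty and compact, and let $g:\mathcal Q\to\mathbf R$ be lower semicontinuous. We put $g=+\infty$ outside $\mathcal Q$, so $g^*$ is finite everywhere. Neither $\mathcal Q$ nor $g$ has to be convex. Given a tilt $v$ and a shift $u$, consider
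$$\boxed{\max_{x\in\mathcal Q}\;F(x)=f(x+u)+\langle v,x\rangle-g(x).}$$
Problem (P) is the case $u=v=0$ and $g=0$ on $\mathcal Q$.

**Reformulation.** For $a\in\operatorname{dom}f^*$ put $\Theta(a)=g^*(a+v)-f^*(a)+\langle a,u\rangle$. Then
$$F(x)=\Theta(a)+\psi_f(x+u,a)-\psi_g(x,a+v),\qquad x\in\mathcal Q.\tag{3}$$
The solutions of the linearized problem form the nonempty set
$$\Pi(a)=\operatorname*{Argmax}_{x\in\mathcal Q}\{\langle a+v,x\rangle-g(x)\}=\{x\mid\psi_g(x,a+v)=0\}.$$
For $x\in\mathcal Q$ and $x'\in\Pi(a)$, identity (3) yields $F(x')\ge\Theta(a)$ and
$$F(x')-F(x)=\psi_f(x'+u,a)+\psi_g(x,a+v)-\psi_f(x+u,a).\tag{4}$$

**Stationarity.** A point $x$ is *stationary* if $x\in\Pi(a)$ for some $a\in\partial f(x+u)$. The violation of this condition is measured by $\psi_g(x,a+v)$. For (P), this is the quantity $\Delta(x)$ of Journée et al. (2010).

## 3 A gradient method for the tilted problem

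### 3.1 Algorithm

> **Algorithm 1: Generalized power method**
>
> Choose $x_0\in\mathcal Q$. For $k=0,1,\dots$, choose $a_k\in\partial f(x_k+u)$ and $x_{k+1}\in\Pi(a_k)$.

A *run* is any sequence obtained in this way. Write
$$\Delta_k=\psi_g(x_k,a_k+v),\qquad G_k=F(x_{k+1})-F(x_k).$$
By (4),
$$G_k=\psi_f(x_{k+1}+u,a_k)+\Delta_k\ge\Delta_k\ge0.\tag{5}$$
Since $F$ is bounded above, $G_k\to0$. In the rest of this section $u=0$.

### 3.2 A covering theorem

We first show that an $\varepsilon$-subdifferential changes little along directions in which it is thin.

**Lemma 1.** *Let $h:\mathbf R^p\to\mathbf R$ be convex. Suppose that $\langle a-a',d\rangle\le\varepsilon/2$ for all $a,a'\in\partial_\varepsilon h(x)$. Then*
$$\partial_\varepsilon h(x)\subset\partial_{2\varepsilon}h(x+d),\qquad \partial_\varepsilon h(x+d)\subset\partial_{2\varepsilon}h(x),$$
*and every $a\in\partial_{2\varepsilon}h(x)$ satisfies*
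$$-\varepsilon\le h(x+d)-h(x)-\langle a,d\rangle\le\tfrac32\varepsilon.$$

*Proof.* Fix $a_0\in\partial h(x)$. For $a\in\operatorname{dom}h^*$ let $m(a)=\max\{\varepsilon,\psi_h(x,a)\}$. By (2), $|\langle a-a_0,d\rangle|\le m(a)/2$. With $\beta=\psi_h(x+d,a_0)\ge0$ we have
$$\psi_h(x+d,a)-\psi_h(x,a)=h(x+d)-h(x)-\langle a,d\rangle=\beta-\langle a-a_0,d\rangle.$$
Taking $a\in\partial h(x+d)$ shows that $\beta\le m(a)/2-\psi_h(x,a)\le\varepsilon/2$. Hence, for every $a$, the displayed quantity lies between $-m(a)/2$ and $(m(a)+\varepsilon)/2$. All three claims follow. $\square$

The next result covers the domain by cells $K_j$. To each cell it attaches a set $V_j$ containing all tilts for which some point of the cell is $\varepsilon$-stationary. The number of cells may grow as $\varepsilon\to0$, but the total volume of the sets $V_j$ stays bounded.

**Proposition 2.** *Let $f,g:\mathbf R^p\to\mathbf R$ be convex and $R$-Lipschitz, with $g^*$ finite on $\mathcal B_R$. Let $K$ be a compact convex set of diameter at most $D$, where $D>0$. For every $\varepsilon>0$ there are finitely many sets $K_j$ covering $K$, compact sets $V_j$ and numbers $\ell_j\ge0$ with the following properties.*

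*(i) If $x\in K_j$, then $\partial_\varepsilon g(x)-\partial_\varepsilon f(x)\subset V_j$.*

*(ii) If $v\in V_j$, the values of $f-g+\langle v,\cdot\rangle$ on $K_j$ lie in an interval of length $5\varepsilon$.*

*(iii) The set $K_j\cap K$ has diameter at most $2\ell_j$. Moreover, suppose that $x,x'\in K$ have their midpoint in $K_j$, and that $\partial_\varepsilon f(x)\cap\partial_\varepsilon f(x')$ and $\partial_\varepsilon g(x)\cap\partial_\varepsilon g(x')$ are nonempty. Then $\|x-x'\|\le64\ell_j$.*

*(iv) For an absolute constant $C_1$,*
$$\sum_j|V_j|\le C_1^p\,|\mathcal B_R|,\qquad\sum_j\ell_j|V_j|\le C_1^p\,|\mathcal B_R|\sqrt{\varepsilon D/R}.$$

*Proof.* **The cells.** Put
$$Y(x)=\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\subset\mathcal B_{2R},\qquad M(x)=\tfrac\varepsilon2\,\bigl(Y(x)-Y(x)\bigr)^\circ.$$
The convex function $\psi_g(x,\cdot)$ is finite on $\mathcal B_R$ and vanishes somewhere, so $\partial_\varepsilon g(x)$ has nonempty interior. Hence $Y(x)$ is a convex body, and $M(x)$ is a symmetric convex body containing $\mathcal B_{\varepsilon/(8R)}$.

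Lemma 1 applies to both $f$ and $g$ when $d\in M(x)$. Together with (2), it gives
$$\tfrac12M(x)\subset M(x')\subset2M(x),\qquad x'\in x+M(x).\tag{6}$$

Choose a maximal family of points $x_j\in K$ for which the sets $x_j+\frac15M(x_j)$ are pairwise disjoint. It is finite because these sets contain balls of a fixed radius. Write $Y_j=Y(x_j)$ and $M_j=M(x_j)$, and define
$$K_j=x_j+M_j,\qquad V_j=\partial_{2\varepsilon}g(x_j)-\partial_{2\varepsilon}f(x_j),\qquad\ell_j=\min\Bigl\{D,\max_{d\in M_j}\|d\|\Bigr\}.$$
For any $x\in K$, the set $x+\frac15M(x)$ meets some $x_j+\frac15M_j$, say at $z$. By (6), $M(x)\subset2M(z)\subset4M_j$, so $x\in K_j$. Thus the cells cover $K$.

**Properties (i)–(iii).** Property (i) follows from Lemma 1. For (ii), write $v=b-a$ with $a\in\partial_{2\varepsilon}f(x_j)$ and $b\in\partial_{2\varepsilon}g(x_j)$. Between $x_j$ and $x_j+d\in K_j$, the tilted function changes by
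$$[f(x_j+d)-f(x_j)-\langle a,d\rangle]-[g(x_j+d)-g(x_j)-\langle b,d\rangle].$$
By Lemma 1, this has absolute value at most $5\varepsilon/2$.

The diameter bound in (iii) is immediate. For the second claim write $x,x'=m\pm d$, and let $a\in\partial_\varepsilon f(x)\cap\partial_\varepsilon f(x')$. By (1), $|\langle a'-a,d\rangle|\le2\varepsilon$ for all $a'\in\partial_\varepsilon f(m)$. The same argument applies to $g$, so $\langle y-y',d\rangle\le8\varepsilon$ for all $y,y'\in Y(m)$. Hence $d\in16M(m)\subset32M_j$. Since also $\|x-x'\|\le D$, the claim follows.

**Bounded overlap.** By Proposition 10(ii), $Y_j$ contains a translate $y_j+W_j$ of a symmetric convex body with $|W_j|\ge2^{-p}|Y_j|$. Let $Z_j=y_j+\frac12W_j$. By (2), $V_j$ lies in a translate of $2(Y_j-Y_j)$. Proposition 10(i) therefore gives
$$|V_j|\le8^p|Y_j|\le32^p|Z_j|.\tag{7}$$

We claim that no point $y$ belongs to more than $C_0^p$ of the sets $Z_j$, with $C_0$ absolute. Put
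$$s=f+g,\qquad X(y)=\{x\mid\psi_s(x,y)\le4\varepsilon\},$$
and note that $\psi_s(x,a+b)\le\psi_f(x,a)+\psi_g(x,b)$.

Let $y\in Z_j$. Lemma 1 shows that $K_j\subset X(y)$. If $x\in X(y)$ and $z\in\frac12W_j$, then $y+z\in Y_j$, and (1) gives
$$\langle z,x-x_j\rangle\le\psi_s(x,y)+\psi_s(x_j,y+z)\le6\varepsilon.$$
Consequently,
$$K_j\subset X(y)\subset x_j+12\varepsilon W_j^\circ.\tag{8}$$
With $c$ the constant of Proposition 10(iii), we obtain
$$|X(y)|\le\frac{(24\varepsilon)^p|\mathcal B_1|^2}{|Y_j|},\qquad\bigl|\tfrac15M_j\bigr|\ge\frac{(c\varepsilon/40)^p|\mathcal B_1|^2}{|Y_j|}.$$
So each index $j$ with $y\in Z_j$ contributes a subset $x_j+\frac15M_j$ of $X(y)$ of relative volume at least $(c/960)^p$. These subsets are disjoint, which proves the claim with $C_0=960/c$.

Since $Z_j\subset\mathcal B_{2R}$, the first bound in (iv) follows from (7).

**The weighted sum.** Let $K'=K+\mathcal B_D$, and define
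$$\tau(y)=\max_{x\in K'}\{\langle x,y\rangle-s(x)\}\le s^*(y).$$
For $t>0$ and the coordinate vectors $e_i$, put
$$q_i(y)=\tau(y+te_i)+\tau(y-te_i)-2\tau(y)\ge0.$$
Every $x\in X(y)\cap K'$ satisfies $\tau(y+z)\ge\tau(y)+\langle x,z\rangle-4\varepsilon$ for all $z$.

Let $y\in Z_j$, and choose $d\in M_j$ with $\|d\|=\ell_j$. By (8), both points $x_j\pm d$ lie in $X(y)\cap K'$. Hence $q_i(y)\ge2t|d_i|-8\varepsilon$, and
$$\ell_j\le\lambda(y):=\sum_{i=1}^p\frac{q_i(y)+8\varepsilon}{2t}.$$

On a line parallel to $e_i$, the function $\tau$ is convex and its slopes range over an interval of length at most $3D$. The integral of $q_i$ along that line is thus at most $3Dt^2$. The projection of $\mathcal B_{2R}$ along $e_i$ has $(p-1)$-dimensional volume at most $p|\mathcal B_{2R}|/(4R)$, by comparison with the inscribed double cone. Taking $t=\sqrt{\varepsilon R/D}$, we find
$$\frac1{|\mathcal B_{2R}|}\int_{\mathcal B_{2R}}\lambda\le p\Bigl(\frac{3pDt}{8R}+\frac{4\varepsilon}t\Bigr)\le5p^2\sqrt{\varepsilon D/R}.$$
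Bounded overlap gives $\sum_j\ell_j|Z_j|\le C_0^p\int_{\mathcal B_{2R}}\lambda$. With (7), this proves the second bound in (iv). $\square$

### 3.3 Analysis

We return to the data of Section 2. Let $L$ bound the norms of all subgradients of $f$ at points of $\mathcal Q$, and let $D>0$ bound the diameter of $\mathcal Q$. The suprema below range over all runs of Algorithm 1 for the given $v$. The proof bounds each random quantity by a measurable function of $v$, so the expectations may be read as outer expectations.

**Theorem 3 (Smoothed convergence).** *Let $u=0$ and let $v$ be uniformly distributed in $\mathcal B_r$. Put $R=L+r$ and $\kappa=(CR/r)^p$, where $C$ is a suitable absolute constant.*

*(i) For $0<\varepsilon\le RD$,*
$$\mathbb E\,\sup\ \#\{k\ge1\mid G_k>\varepsilon\}\le\kappa\log_2\frac{2RD}{\varepsilon}.$$

*(ii) For every $\varepsilon>0$,*
$$\mathbb E\,\sup\sum_{k\ge1:\ G_k\le\varepsilon}\|x_{k+1}-x_k\|\le\kappa\sqrt{\varepsilon D/R}.$$
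*In particular, $\mathbb E\sup\sum_{k\ge1}\|x_{k+1}-x_k\|\le\sqrt2\,\kappa D$.*

*(iii) Almost surely every run converges to a stationary point. The expected number of stationary points is at most $\kappa$.*

*Proof.* Define the convex $R$-Lipschitz functions
$$\hat f(x)=\max_{\|a\|\le L}\{\langle a,x\rangle-f^*(a)\},\qquad\hat g(x)=\max_{\|b\|\le R}\{\langle b,x\rangle-g^*(b)\}.$$
They do not depend on $v$. Their conjugates agree with $f^*$ on $\mathcal B_L$ and with $g^*$ on $\mathcal B_R$, respectively. Moreover, $\hat f=f$ on $\mathcal Q$, and $\hat g=g$ on $\Pi(a)$ whenever $\|a\|\le L$.

Thus for $k\ge1$ the terms of (5) are unchanged when $f,g$ are replaced by $\hat f,\hat g$. The function $\hat F=\hat f-\hat g+\langle v,\cdot\rangle$ is $2R$-Lipschitz, so $G_k\le2RD$ for $k\ge1$.

Apply Proposition 2 to $\hat f$, $\hat g$ and $K=\operatorname{Conv}(\mathcal Q)$, and set
$$N_\varepsilon(v)=\#\{j\mid v\in V_j\},\qquad\Lambda_\varepsilon(v)=\sum_{j:\,v\in V_j}\ell_j.$$
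By property (iv),
$$\mathbb EN_\varepsilon\le(C_1R/r)^p,\qquad\mathbb E\Lambda_\varepsilon\le(C_1R/r)^p\sqrt{\varepsilon D/R}.\tag{9}$$

Consider a step $k\ge1$ with $G_k\le\varepsilon$, and assign it to a cell $K_j$ containing its midpoint $m_k$. At the endpoints $x_k,x_{k+1}$, the convex function $\psi_{\hat f}(\cdot,a_k)$ takes the values $0$ and $G_k-\Delta_k$. The convex function $\psi_{\hat g}(\cdot,a_k+v)$ takes the values $\Delta_k$ and $0$. Both are therefore at most $\varepsilon$ on the segment. Properties (i) and (iii), together with (3), give
$$v\in V_j,\qquad\|x_{k+1}-x_k\|\le64\ell_j,\qquad F(x_k)\le\hat F(m_k)\le F(x_{k+1}).$$

By property (ii), the values $F(x_k)$ of all steps assigned to $K_j$ lie in an interval of length $6\varepsilon$. Those with $G_k>\varepsilon/2$ are more than $\varepsilon/2$ apart, so there are at most $12$ of them. Hence every run has at most $12N_\varepsilon(v)$ steps $k\ge1$ with $G_k\in(\varepsilon/2,\varepsilon]$. Their total length is at most $768\Lambda_\varepsilon(v)$.

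It follows that the count in (i) is at most $12\sum_{i=1}^{I}N_{2^i\varepsilon}(v)$, where $I=\lceil\log_2(2RD/\varepsilon)\rceil$. Similarly, the sum in (ii) is at most
$$768\sum_{i\ge0}\Lambda_{2^{-i}\varepsilon}(v).$$
Steps with $G_k=0$ do not affect this bound. Their length is at most $64\Lambda_{2^{-i}\varepsilon}(v)$ for every $i$, and so it is zero whenever the series converges. Now (9) proves (i) and (ii). The bound on the total length is the case $\varepsilon=2RD$.

By (ii), almost surely every run has finite length, and hence a limit $x^*$. Any cluster point $a$ of $(a_k)$ lies in $\partial f(x^*)$. Since $\Delta_k\to0$ and $\psi_g$ is lower semicontinuous, $x^*\in\Pi(a)$.

Finally, every stationary point lies in a cell with $v\in V_j$. Almost surely $\Lambda_{2^{-i}}(v)\to0$, so any finite set of stationary points occupies distinct cells for all large $i$. The number of stationary points is therefore at most $\liminf_iN_{2^{-i}}(v)$. Fatou's lemma completes the proof. $\square$

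Since $\Delta_k\le G_k$, the test $\Delta_k\le\varepsilon$ is met after at most $1+\kappa\log_2(2RD/\varepsilon)$ iterations in expectation.

The tilt is necessary, even for $p=1$. Take $f(x)=x^2/2$ and $g(x)=x^2/2+x^4/4$ on $[-1,1]$, with $v=0$ and $x_0=1$. Then $x_{k+1}+x_{k+1}^3=x_k$, so $x_k$ is of order $k^{-1/2}$ and $G_k$ is of order $k^{-3}$.

The following example shows that Theorem 3(i) is optimal up to the value of $C$.

**Example 4 (Sharpness).** Let $p\ge2$, $0<r\le1/8$ and $\delta=8r$. Choose a maximal $\delta$-separated set $w_0,\dots,w_{n-1}$ in the unit ball of $\mathbf R^{p-2}$. Comparing volumes gives $n\ge\delta^{-(p-2)}$. Put
$$\mathcal Y=\{(l\delta,w_i)\mid l=0,\dots,\lfloor1/\delta\rfloor,\ i=0,\dots,n-1\},\qquad\mu=r\delta/n,$$
and define $\theta(l\delta,w_i)=\mu(ln+i)$. Distinct $y,y'\in\mathcal Y$ satisfy
$$\|y-y'\|\ge8r,\qquad|\theta(y)-\theta(y')|\le2r\|y-y'\|.$$
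Take
$$\mathcal Q=[-1,1]\times\mathcal Y,\qquad f=\tfrac12\|\cdot\|^2,\qquad g(t,y)=\tfrac{1+\mu}2t^2+\theta(y)t+\tfrac12\|y\|^2.$$
We may use $L=\sqrt3$ and $D=3$, so that $R\le2$.

In the linearized problem at $(t,y)$, replacing a candidate $(t',y')$ by $(t',y)$ gains at least $\frac12\|y-y'\|^2-3r\|y-y'\|$. This is positive for $y'\ne y$. Hence the coordinate $y$ never changes along a run.

With probability $1/2$, the first coordinate $v_1$ of $v$ is nonnegative. In that case some $y\in\mathcal Y$ has $t^*:=(v_1-\theta(y))/\mu\in[0,1]$. The run starting at $(-1,y)$ satisfies
$$t^*-t_k=(1+\mu)^{-k}(t^*+1),\qquad F(t,y)=\text{const}-\tfrac\mu2(t-t^*)^2.$$
Therefore $G_k\ge\frac{\mu^2}4e^{-2\mu k}$. Since $1/\mu\ge8(8r)^{-p}$,
$$\liminf_{\varepsilon\to0}\frac{\mathbb E\sup\#\{k\ge1\mid G_k>\varepsilon\}}{\ln(1/\varepsilon)}\ge\frac1{4\mu}\ge\Bigl(\frac R{16r}\Bigr)^p.$$

### 3.4 Maximization by other ascent methods

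The covering does not refer to any algorithm. It applies equally under the sufficient-progress and relative-error conditions of Attouch et al. (2013).

**Proposition 5.** *Let $f,g:\mathbf R^p\to\mathbf R$ be convex, and let $F=f-g+\langle v,\cdot\rangle$. For almost every $v$, every bounded sequence that satisfies, for some $\alpha,\beta>0$ and all $k$,*
$$F(x_{k+1})-F(x_k)\ge\alpha\|x_{k+1}-x_k\|^2,$$
$$\operatorname{dist}\bigl(v,\partial g(x_{k+1})-\partial f(x_{k+1})\bigr)\le\beta\|x_{k+1}-x_k\|$$
*has finite length.*

*Proof.* By taking countable unions, we may restrict to $v\in\mathcal B_r$ and to sequences in a fixed ball $K$. Add $\frac12\|\cdot\|^2$ to both $f$ and $g$. The hypotheses are unchanged, and $g^*$ now has a $1$-Lipschitz gradient. Let $L$ bound the subgradients of both functions on $K$. Define $\hat f$, $\hat g$ and $N_\varepsilon$ as in the proof of Theorem 3. Then $\hat f=f$ and $\hat g=g$ on $K$.

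Consider a step with $2^{-i-1}<\beta\|x_{k+1}-x_k\|\le2^{-i}$, and put $\varepsilon=4^{-i}$. There are $a\in\partial f(x_{k+1})$ and $b\in\partial g(x_{k+1})$ with
$$\psi_{\hat g}(x_{k+1},a+v)\le\tfrac12\|a+v-b\|^2\le\varepsilon.$$
So $x_{k+1}$ lies in a cell with $v\in V_j$. The values $F(x_{k+1})$ of such steps are at least $\alpha\varepsilon/(4\beta^2)$ apart. There are thus at most $(1+20\beta^2/\alpha)N_{4^{-i}}(v)$ of them. Only finitely many negative $i$ occur, and $\sum_{i\ge0}2^{-i}N_{4^{-i}}(v)$ is almost surely finite by (9). $\square$

## 4 A gradient method for finding local maximizers

Theorem 3 counts the iterations that make a given amount of progress. It does not bound the distance from the last iterate to the limit, and the limit may be a saddle point. We now use the shift $u$ to address both issues, with $f$, $g$ and $\mathcal Q$ as in Section 2.

### 4.1 Algorithm

Fix a sequence $(\xi_k)$ in $\mathcal B_1$ that is dense in $\mathcal B_1$. Independent uniform samples have this property almost surely.

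> **Algorithm 2: Generalized power method with probing**
>
> Choose $x_0\in\mathcal Q$. For $k=0,1,\dots$:
>
> 1. Choose $a_k\in\partial f(x_k+u)$ and $a_k'\in\partial f\bigl(x_k+u+\xi_k/(k+1)\bigr)$.
> 2. Choose one point from $\Pi(a_k)$ and one from $\Pi(a_k')$.
> 3. Let $x_{k+1}$ be whichever has the larger value of $F$, breaking ties arbitrarily.

Linearizing at a perturbed point is an idea of Feng and Yuan (2026). Le Thi et al. (2026) pair an ordinary subproblem with a random one. Defining $G_k$ and $\Delta_k$ as before, we still have $G_k\ge\Delta_k$.

### 4.2 Analysis

Let $\bar g=g^{**}\le g$, and define
$$\rho(x,a)=\psi_f(x+u,a)+\psi_{\bar g}(x,a+v),\qquad\Sigma=\{(x,a)\mid\rho(x,a)=0\}.$$
The set $\Sigma$ is compact. It is nonempty because a global maximizer of $F$ is stationary, by (5).

Let $P$ and $\bar P$ be the proximal maps of $f$ and $\bar g$. We combine the parametrization of Minty (1962) with Sard's theorem for Lipschitz maps. See Drusvyatskiy and Lewis (2011) for related generic results on a single convex function.

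**Proposition 6.** *For almost every $(u,v)\in\mathbf R^{2p}$ the following hold.*

*(i) The set $\Sigma$ is finite, and distinct elements of $\Sigma$ differ in both $x$ and $a$.*

*(ii) On each bounded set, $\operatorname{dist}((x,a),\Sigma)^2\le H\rho(x,a)$ for some constant $H$.*

*(iii) For each $(x^*,a^*)\in\Sigma$, the derivatives $S=P'(x^*+u+a^*)$ and $T=\bar P'(x^*+a^*+v)$ exist, and $S-T$ is invertible.*

*Proof.* Consider the Lipschitz map
$$\Phi(z,w)=\bigl(P(z)-\bar P(w),\ (w-\bar P(w))-(z-P(z))\bigr).$$
The assignment $(x,a)\mapsto(x+u+a,\ x+a+v)$ is a bijection from $\Sigma$ onto $\Phi^{-1}(u,v)$. Its inverse is $x=\bar P(w)$, $a=z-P(z)$.

By Proposition 10(iv), almost every $(u,v)$ has the following property: at each of its preimages, $P$ and $\bar P$ are differentiable and $\Phi'$ is invertible. Fix such a pair. If $(S-T)\zeta=0$, then $\Phi'$ annihilates $(\zeta,\zeta)$, which proves (iii).

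The preimages are isolated, so $\Sigma$ is finite. The function $\rho$ is convex in each variable separately. Two elements of $\Sigma$ with the same $x$ or the same $a$ would therefore be joined by a segment in $\Sigma$. This proves (i).

Invertibility of $\Phi'$ at the preimages, and compactness away from them, give on each bounded set
$$\operatorname{dist}\bigl((z,w),\Phi^{-1}(u,v)\bigr)\le H'\,\|\Phi(z,w)-(u,v)\|.$$
Given $(x,a)$, put
$$z=x+u+a,\quad w=x+a+v,\quad e=P(z)-x-u,\quad\bar e=\bar P(w)-x.$$
Since $a-e\in\partial f(x+u+e)$, inequality (1) gives $\|e\|^2\le\psi_f(x+u,a)$. Likewise $\|\bar e\|^2\le\psi_{\bar g}(x,a+v)$.

Now $\Phi(z,w)-(u,v)=(e-\bar e,e-\bar e)$, so $(z,w)$ is within $2H'\sqrt{\rho(x,a)}$ of a preimage. Claim (ii) follows because $x=\bar P(w)-\bar e$ and $a=z-P(z)+e$, and the maps $\bar P$ and $I-P$ are nonexpansive. $\square$

We call $(u,v)$ *regular* if (i)–(iii) hold. Any perturbation with a joint density, however small its support, is almost surely regular.

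**Theorem 7 (Linear convergence).** *Let $(u,v)$ be regular. For every run of Algorithm 1 or 2, the pairs $(x_k,a_k)$ converge to some $(x^*,a^*)\in\Sigma$. The point $x^*$ is stationary, and $F(x^*)=\Theta(a^*)$. There is $q<1$, independent of the run, such that*
$$F(x^*)-F(x_k)=O(q^k),\qquad\|x_k-x^*\|^2=O(q^k).$$

*Proof.* Let $\tilde a_k$ be the subgradient that produced $x_{k+1}$. All the subgradients used are bounded. By (1), $\psi_f(x_k+u,\tilde a_k)=O(1/k)$. Since $G_k\to0$, identity (4) shows that $\rho$ tends to zero along the sequence
$$\dots,\ (x_k,a_k),\ (x_k,\tilde a_k),\ (x_{k+1},\tilde a_k),\ (x_{k+1},a_{k+1}),\ \dots$$
Its distance to $\Sigma$ therefore tends to zero. Consecutive terms share $x$ or $a$. By Proposition 6(i), the nearest element of $\Sigma$ is eventually a fixed pair $(x^*,a^*)$. Hence, for large $k$,
$$\|x_k-x^*\|^2+\|a_k-a^*\|^2\le H\Delta_k.\tag{10}$$

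Put $\pi_k=\langle a_k-a^*,x_k-x^*\rangle\le H\Delta_k$. By (1), $\psi_f(x_k+u,a^*)\le\pi_k$. Since $x^*\in\partial g^*(a^*+v)$, we also have $\psi_g(x_k,a^*+v)\le\Delta_k+\pi_k$. Identity (3) now gives
$$|\Theta(a^*)-F(x_k)|\le(H+1)\Delta_k.$$
Thus $E_k=\Theta(a^*)-F(x_k)$ decreases to zero, and $E_k\le(H+1)(E_k-E_{k+1})$ for large $k$. This gives $E_k=O(q^k)$ with $q=H/(H+1)$. As $\Delta_k\le E_k$, the bound on the iterates follows from (10).

Finally, $x^*\in\mathcal Q$, and $F(x^*)\ge\Theta(a^*)$ by upper semicontinuity. By (3), this forces $\psi_g(x^*,a^*+v)=0$ and $F(x^*)=\Theta(a^*)$. $\square$

It remains to show that probing detects every limit that is not a local maximizer.

**Proposition 8.** *Let $(u,v)$ be regular and let $(x^*,a^*)\in\Sigma$. Then one of the following holds.*

*(a) There is $\eta>0$ such that $F(x)\le\Theta(a^*)-\eta\|x-x^*\|^2$ for all $x\in\mathcal Q$ near $x^*$.*

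*(b) There are an open ball $U\subset\mathcal B_1$ and $t_0>0$ such that $\Theta(a)>\Theta(a^*)$ whenever $a\in\partial f(x^*+u+t\xi)$ with $\xi\in U$ and $0<t<t_0$.*

*Proof.* Put
$$\varphi(d)=\psi_f(x^*+u+d,a^*),\qquad\chi(d)=\psi_{\bar g}(x^*+d,a^*+v).$$
These closed convex functions are nonnegative and vanish at $0$. Their conjugates are $\varphi^*(b)=\psi_f(x^*+u,a^*+b)$ and $\chi^*(b)=\psi_{\bar g}(x^*,a^*+v+b)$. Both $\varphi$ and $\chi^*$ are finite. From (3) and the definition of $\Theta$,
$$F(x^*+d)-\Theta(a^*)\le\varphi(d)-\chi(d),\qquad\Theta(a^*+b)-\Theta(a^*)=\chi^*(b)-\varphi^*(b).\tag{11}$$

The proximal maps of $\varphi$ and $\chi$ vanish at $0$, where their derivatives are the matrices $S$ and $T$ of Proposition 6. These are symmetric and positive semidefinite. The Moreau envelopes therefore satisfy
$$e_\varphi(\zeta)-e_\chi(\zeta)=\tfrac12\langle(T-S)\zeta,\zeta\rangle+o(\|\zeta\|^2).\tag{12}$$

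Let $b\in\partial\varphi(d)$ and $\zeta=d+b$. Then $d=\operatorname{prox}_\varphi(\zeta)$, so $\|d\|\le\|\zeta\|$. Moreover,
$$\varphi(d)-\chi(d)\le e_\varphi(\zeta)-e_\chi(\zeta)\le\chi^*(b)-\varphi^*(b).\tag{13}$$
The first inequality holds because $e_\varphi(\zeta)=\varphi(d)+\frac12\|b\|^2$, while $e_\chi(\zeta)\le\chi(d)+\frac12\|b\|^2$. The second is the same argument applied to the conjugates, using $e_h+e_{h^*}=\frac12\|\cdot\|^2$.

**Case 1: $S-T$ is positive definite.** Then $S$ is invertible. The convex set $\partial\varphi(0)$ contains $0$ and is mapped to $0$ by $\operatorname{prox}_\varphi$. It therefore lies in $\ker S=\{0\}$. Hence $b\to0$ and $\zeta\to0$ as $d\to0$, and (11)–(13) give (a).

**Case 2: $S-T$ is not positive definite.** Since $S-T$ is invertible, some $\zeta_0$ satisfies $\langle(T-S)\zeta_0,\zeta_0\rangle>0$. Choose a vector $\bar\xi$ of norm $1/2$ as follows. If $S$ is invertible, let it be a positive multiple of $S\zeta_0$. Otherwise, let it lie outside the range of $S$.

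Suppose that (b) fails. Then there are $t_n\downarrow0$, vectors $d_n$ with $d_n/t_n\to\bar\xi$, and $b_n\in\partial\varphi(d_n)$ such that
$$\chi^*(b_n)\le\varphi^*(b_n).\tag{14}$$
Along a subsequence, $b_n\to b\in\partial\varphi(0)$. We have $\varphi^*(b_n)=\langle b_n,d_n\rangle-\varphi(d_n)\to0$, so $\chi^*(b)=\varphi^*(b)=0$. This means that $(x^*,a^*+b)\in\Sigma$. Proposition 6(i) forces $b=0$.

Thus $\zeta_n=d_n+b_n$ is nonzero for large $n$ and tends to zero. Pass to a subsequence with $\zeta_n/\|\zeta_n\|\to\bar\zeta$. Then $d_n/\|\zeta_n\|\to S\bar\zeta$, so $S\bar\zeta$ is a nonnegative multiple of $\bar\xi$.

If $S$ is invertible, $\bar\zeta$ is a positive multiple of $\zeta_0$. Otherwise $S\bar\zeta=0$, so $T\bar\zeta\ne0$ and $\langle T\bar\zeta,\bar\zeta\rangle>0$. In both situations $\langle(T-S)\bar\zeta,\bar\zeta\rangle>0$. Now (12) and (13) contradict (14) for large $n$. $\square$

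**Theorem 9 (Local maximality).** *For almost every $(u,v)$, every run of Algorithm 2 converges linearly to a strict local maximizer $x^*$ of $F$ on $\mathcal Q$. More precisely, there is $\eta>0$ such that*
$$F(x)\le F(x^*)-\eta\|x-x^*\|^2\quad\text{for all }x\in\mathcal Q\text{ near }x^*.$$

*Proof.* Let $(u,v)$ be regular, and let $(x^*,a^*)$ be the limit given by Theorem 7. Suppose that alternative (b) of Proposition 8 holds. The probe at iteration $k$ is taken at
$$x^*+u+\frac{\xi_k+(k+1)(x_k-x^*)}{k+1}.$$
Linear convergence gives $(k+1)(x_k-x^*)\to0$. By density of $(\xi_k)$, the numerator belongs to $U$ infinitely often. For large such $k$,
$$F(x_{k+1})\ge\Theta(a_k')>\Theta(a^*)=F(x^*).$$
This is impossible, since $F(x_k)$ increases to $F(x^*)$. Hence alternative (a) holds. $\square$

## 5 Consequences for sparse PCA

Let $A\in\mathbf R^{p\times n}$ be a nonzero data matrix with columns $A_i$ and spectral norm $\|A\|$. The single-unit formulations of Journée et al. (2010) maximize
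$$f(x)=\sum_{i=1}^n\bigl[|A_i^Tx|-\gamma\bigr]_+^2\qquad\text{or}\qquad f(x)=\sum_{i=1}^n\bigl[(A_i^Tx)^2-\gamma\bigr]_+$$
over the unit sphere, where $\gamma\ge0$ controls sparsity. In both cases every subgradient has the form $2Aw$ with $|w_i|\le|A_i^Tx|$. We may therefore take $L=2\|A\|^2$ and $D=2$.

**Single-unit methods.** Let $r=\sigma L$, with $0<\sigma,\varepsilon\le1$. The tilt changes the objective by at most $2\sigma\|A\|^2$. By Theorem 3, the expected number of iterations before $\Delta_k\le\varepsilon\|A\|^2$ is at most
$$1+(2C/\sigma)^p\log_2(16/\varepsilon).$$
The bound does not involve the number of variables $n$, the parameter $\gamma$, or any spectral gap.

**Block methods.** With unit weights, the block formulations sum the same functions over the columns of a $p\times m$ matrix with orthonormal columns. Here $L=2\sqrt m\,\|A\|^2$ and $D=2\sqrt m$, and the bound becomes $1+(2C/\sigma)^{pm}\log_2(16m/\varepsilon)$. The iterates converge almost surely, and no strongly convex term has to be added.

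**Population objectives.** The sum over columns may be replaced by an expectation over a random vector $\omega$ with finite second moment. Then $\|A\|^2$ becomes $\|\mathbb E\,\omega\omega^T\|$. Such objectives need not be smooth or semialgebraic, but Theorems 3, 7 and 9 apply unchanged.

## 6 Conclusion

For every convex objective and every compact feasible set, a random tilt gives the generalized power method logarithmic expected complexity and paths of finite expected length. The same holds for the DC algorithm. A random shift adds linear convergence of the last iterate, and one probe per iteration makes the limit a strict local maximizer.

These statements concern the perturbed problem and give no guarantee of global optimality. The exponential factor in Theorem 3 is unavoidable for a bound that covers all penalties $g$ and all starting points. The rates in Theorems 7 and 9 are asymptotic, and we have not shown that the shift can be omitted from those two theorems.

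## Appendix A

We state the standard results used above. For a closed proper convex function $h$, the Moreau envelope is $e_h(z)=\min_x\{h(x)+\frac12\|z-x\|^2\}$, and $\operatorname{prox}_h(z)$ is the minimizer.

**Proposition 10.**

*(i) Every convex body $Y\subset\mathbf R^p$ satisfies $|Y-Y|\le4^p|Y|$ (Rogers and Shephard, 1957).*

*(ii) Every convex body $Y\subset\mathbf R^p$ contains a translate of an origin-symmetric convex body of volume at least $2^{-p}|Y|$.*

*(iii) There is an absolute constant $c>0$ such that every origin-symmetric convex body $W\subset\mathbf R^p$ satisfies*
$$c^p|\mathcal B_1|^2\le|W|\,|W^\circ|\le|\mathcal B_1|^2$$
*(Bourgain and Milman, 1987; Santaló, 1949).*

*(iv) A Lipschitz map $\mathbf R^n\to\mathbf R^n$ is differentiable almost everywhere and maps null sets to null sets. The image of the set where its derivative is singular is null (Evans and Gariepy, 1992, Chapter 3).*

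*(v) We have $x=\operatorname{prox}_h(z)$ if and only if $z-x\in\partial h(x)$. The maps $\operatorname{prox}_h=\nabla e_{h^*}$ and $I-\operatorname{prox}_h=\nabla e_h$ are nonexpansive, and $e_h+e_{h^*}=\frac12\|\cdot\|^2$ (Moreau, 1965). In particular, the derivative of $\operatorname{prox}_h$ is symmetric and positive semidefinite wherever it exists.*

For (ii), note that $y\mapsto|Y\cap(2y-Y)|$ vanishes outside $Y$ and has integral $2^{-p}|Y|^2$.
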